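# Strategic Decision-Focused Learning When Every Agent Predicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who use machine learning in a game rarely hold the same prediction of its payoffs. We determine how good their predictions must be for their joint play to be an approximate Nash equilibrium of the true game. Fix the number of agents and a small constant tolerance, and give each agent $N$ actions. Up to factors polynomial in $\log\log N$, the largest tolerable prediction error is $(\log N)^{-3/2}$, and agents who learn from separate data need $(\log N)^3$ samples each. With a shared prediction, or in two-agent zero-sum games, constant error and $O(\log N)$ samples suffice. Our lower bounds apply to all decision rules, including rules trained jointly end to end, even when one of two agents knows the true state. Our upper bounds are attained by a rule that needs no knowledge of the data distribution.

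## 1 Introduction

Predictions are usually made in order to act on them, and decision-focused learning judges a predictor by the resulting action [2, 3]. For a decision maker acting alone, accuracy gives a simple guarantee. If every payoff is predicted to within $\delta$, the predicted best action is $2\delta$-optimal, however many actions there are.

Handina, Diao, Wierman and Mazumdar [1] introduced **strategic decision-focused learning** (SDFL), in which an agent predicts an exogenous state and plays its part of an equilibrium of the predicted game. They argue that small errors become more dangerous as games grow, and they show that in a class of games many strategies lie near a best-response boundary. They leave open what happens when opponents must also learn the state, and when end-to-end (ETE) training improves on predict-then-optimize (PTO).

We study these questions for simultaneous play. Typical settings include:

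- **Markets:** producers submit bids based on separate forecasts of the same weather.
- **Autonomous systems:** vehicles choose maneuvers from separate readings of the same scene.
- **Conservation:** rangers and poachers plan from separate observations of the same animals.

Nearly identical games can have very different equilibria. A fixed solver may therefore lead agents with nearly identical predictions to incompatible strategies. Better training might avoid this, which raises the following question:

> *How accurate must private predictions be, and how much private data is needed, before some training method can produce equilibrium play?*

**Our contributions:** We answer this question up to powers of $\log\log N$.

**(C1) A limit on every training method.** There are two-agent environments with prediction error $\tilde O(\log^{-3/2}N)$ in which all decision rules remain a constant away from equilibrium. The same holds with $\tilde\Omega(\log^3N)$ samples per agent (Theorem 3.2).

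**(C2) An error-amplifying construction.** To prove this, we build games in which every approximate equilibrium carries an error-correcting encoding of an estimate of the state. No choice among equilibria removes the resulting sensitivity.

**(C3) A matching algorithm.** A small multiple of $\log^{-3/2}N$ in error, or $O(\log^3N)$ samples, suffices in every game (Theorem 4.2). Exact PTO, in contrast, can fail at every positive error and every sample size.

### 1.1 Related work

The volatility theorem of [1] concerns uniformly random strategies, so it allows that a well-trained agent avoids the volatile ones. Our lower bound covers every decision rule. The electronic mail game [4] and global games [5] show that small informational differences can disrupt coordination. We ask whether any approximate equilibrium of the true game remains attainable, and how the answer scales with the number of actions.

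**Stable selection:** Sparse equilibria [6, 7], the exponential mechanism [8] and correlated sampling [9, 10] together tolerate error of order $\log^{-2}N$ (Section 4.1). In replicable learning [11], selecting among $K$ general candidates costs $\Theta(\log^2K)$ samples [12, 13], which is $\log^4N$ for the set of sparse profiles. We improve both exponents. Lower bounds for replicable selection do not apply to our problem, because agents can play compatible strategies without agreeing on one profile. Factors of the form $\log^{3/2}$ arise in private query release [14]. Private equilibrium computation has been studied for large games and polymatrix games [15, 16].

**Hard games:** Our amplifier adapts to a high-dimensional manifold an idea that Hirsch, Papadimitriou and Vavasis used for paths [17]. We embed it in a bimatrix game with quadratic imitation payoffs and Althöfer's gadget [18], following [19, 20]. We also use random Fourier features [21]. The final noise-sensitivity argument is related to lower bounds for random partitions of normed spaces [22, 23].

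## 2 Problem Formulation

### 2.1 Games in Which Every Agent Predicts

There are $n\ge2$ agents with $N\ge2$ actions each. Write $\mathcal A=[N]^n$. We identify a state with the payoff table it induces,
$$s=(U_i(a,s))_{i\in[n],\,a\in\mathcal A}\in\mathcal S=[0,1]^{[n]\times\mathcal A}.$$
The **regret** of a profile $\alpha$ of independent mixed strategies is
$$\operatorname{Reg}(\alpha,s)=\max_{i}\max_{a_i'}\big[U_i(a_i',\alpha_{-i},s)-U_i(\alpha,s)\big]\in[0,1].$$
It is at most $\varepsilon$ exactly when $\alpha$ is an $\varepsilon$-Nash equilibrium of $s$.

A **policy** is a measurable map from an agent's private information and a shared random seed to a mixed strategy. The seed is independent of the state and the data, and the agents do not communicate. We evaluate policies by $\mathbb E\operatorname{Reg}(\alpha,s_r)$, where $s_r$ is the true state. Regret is computed after the seed is drawn, so the target is Nash equilibrium and not correlated equilibrium.

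### 2.2 Accuracy and Data Instantiations

**Definition 2.1 (Accuracy model).** An environment with error $\delta$ is a joint law of $(s_r,\hat s_1,\dots,\hat s_n)$ with $\|\hat s_i-s_r\|_\infty\le\delta$ for all $i$. Agent $i$ observes $\hat s_i$.

**Definition 2.2 (Data model).** An environment is a prior over distributions $P$ on $\mathcal S$. The true state $s_r$ is the mean of $P$. Each agent observes its own $T$ independent draws from $P$, with average $\hat s_i$.

Policies may depend on the environment, so they include every outcome of joint ETE training. Let $\delta^*(N,\varepsilon)$ be the supremum of the errors at which every environment admits policies with expected regret at most $\varepsilon$. Let $T^*(N,\varepsilon)$ be the least sample size with this property. Under **PTO**, agent $i$ plays its part of an exact equilibrium of $\hat s_i$, chosen by a common solver.

**Illustrative example.** A poacher receives $\theta$ at one site and $1/2$ at another. A ranger receives $1$ for choosing the poacher's site and $0$ otherwise. Suppose $\theta=1/2$ and the two predictions fall on opposite sides of $1/2$. Each predicted game has a unique equilibrium, and PTO sends the agents to different sites, giving regret $1$. If each agent estimates $\theta$ from uniform draws on $[0,1]$, this happens with probability $1/2$ for every $T$.

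## 3 Limitations of Private Predictions in Games

We first record two standard cases in which the number of actions does not affect the required accuracy.

**Proposition 3.1.** *Suppose all agents share one prediction, or there are two agents and the true and predicted games are constant-sum. Then PTO has regret at most $4\max_i\|\hat s_i-s_r\|_\infty$. For fixed $n$, expected regret $\varepsilon$ is achieved with $O(\varepsilon^{-2}\log N)$ samples.*

In general games, no decision rule has such a guarantee.

**Theorem 3.2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all large $N$, with $d=\lfloor c\log N/\log\log N\rfloor$. There are two-agent environments*

1. *in the accuracy model, with error $d^{-3/2}$, and*
2. *in the data model, with any $T\le d^3$,*

*in which all policies have expected regret greater than $\varepsilon_0$. This remains true if agent 1 is told $s_r$. In both environments, agent 2's payoffs do not depend on the state.*

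The state in the construction is a $d\times d$ matrix. Agent 1 is paid for estimating a row, and the payment averages over its $d$ entries. Moving one entry in every row by $d^{-1/2}$ therefore changes payoffs by only $O(d^{-3/2})$, although it moves the matrix by Euclidean distance $1$.

We make equilibria sensitive to movements of this size. The tool is an *amplifier*, a feedback map whose approximate fixed points encode an estimate of its input. Estimates at Euclidean distance $1$ have encodings that differ in a constant fraction of coordinates. One action can hold the encoding of only about $d$ numbers, so agent 1 amplifies the rows and agent 2 amplifies the columns of the result. In equilibrium both agents must nearly agree on the final encoding. Agent 2's information is too noisy for this.

**Remark 3.3.** Theorem 3.2 turns the volatility studied in [1] into a statement about utility for simultaneous play. However the agents are trained, the expected gain from the best unilateral deviation stays bounded away from zero while the prediction error tends to zero.

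## 4 End to End Equilibrium Selection

We now match Theorem 3.2. Each agent converts its prediction into a distribution over approximate equilibria and samples from it with the shared seed. If the distributions are close, the agents usually draw the same profile.

### 4.1 Warm-up: Selection from a Finite List

Let $\mathcal Z_k$ be the set of profiles in which each agent mixes uniformly over a multiset of $k$ actions. For constant $n$ and $\varepsilon$, every game has an $\varepsilon$-equilibrium in $\mathcal Z_k$ with $k=O(\log N)$ [6, 7]. Thus $\log|\mathcal Z_k|=O(\log^2N)$.

The exponential mechanism samples $z$ with probability proportional to $\exp(-\operatorname{Reg}(z,\hat s_i)/\tau)$, where $\tau=\varepsilon/\log|\mathcal Z_k|$. An error $\delta$ moves this distribution by $O(\delta/\tau)$ in total variation, so it tolerates error of order $\log^{-2}N$.

### 4.2 Selection at the Optimal Rate

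A candidate takes $O(\log^2N)$ bits to describe. Its regret, however, is computed from pure profiles and deviations, which take only $O(\log N)$ bits. Regularizing at both scales gives a sensitivity equal to their geometric mean.

Let $\mathcal A,\mathcal B$ be finite sets, and let $\mathcal Z$ be a finite set of distributions on $\mathcal A$. For $r:\mathcal B\times\mathcal A\to\mathbb R$, put
$$g_r(z)=\max_{b\in\mathcal B}\mathbb E_{a\sim z}\,r(b,a).$$
Given $\pi\in\Delta(\mathcal Z)$ and $q\in\Delta(\mathcal B)^{\mathcal Z}$, draw $z\sim\pi$, and then draw $a\sim z$ and $b\sim q_z$ independently. Let $\nu_{\pi,q}$ be the law of $(b,a)$. With $H$ denoting entropy and $\lambda,\tau>0$, define
$$\Phi_r(\pi,q)=\mathbb E_{\nu_{\pi,q}}r+2\lambda\sum_z\pi(z)H(q_z)-\lambda H(\nu_{\pi,q})-\tau H(\pi).$$

**Theorem 4.1.** *The problem $\min_\pi\max_q\Phi_r$ is convex–concave. Let $(\pi_r,q_r)$ be a saddle point and $\nu_r=\nu_{\pi_r,q_r}$. Then*
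$$\mathbb E_{z\sim\pi_r}g_r(z)\le\min_zg_r(z)+3\lambda\log(|\mathcal A||\mathcal B|)+\tau\log|\mathcal Z|,\tag{1}$$
*and for every $\eta:\mathcal B\times\mathcal A\to\mathbb R$,*
$$\mathrm{KL}(\pi_{r+\eta}\|\pi_r)\le\frac\lambda\tau\Big(\log\mathbb E_{\nu_r}e^{\eta/\lambda}+\log\mathbb E_{\nu_r}e^{-\eta/\lambda}\Big)\le\frac{\|\eta\|_\infty^2}{\lambda\tau}.\tag{2}$$

For games, take $\mathcal Z=\mathcal Z_k$ and $\mathcal B=[n]\times[N]$, and let
$$r_s((i,a_i'),a)=U_i(a_i',a_{-i},s)-U_i(a,s).$$
Then $g_{r_s}(z)=\operatorname{Reg}(z,s)$. Put $L=\log(nN)$. Set the noise level to $\sigma=2\delta$ in the accuracy model and $\sigma=T^{-1/2}$ in the data model.

> **Algorithm 1: Two-scale equilibrium selection, for agent $i$**
>
> **Input:** the prediction $\hat s_i$, the noise level $\sigma$, and the shared seed.
>
> 1. Set $\gamma=(n^2L^{3/2}\sigma)^{1/3}$, $k=\lceil2L/\gamma^2\rceil$, $\lambda=\gamma/(6nL)$ and $\tau=\gamma/(nkL)$.
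> 2. Compute $\pi=\pi_r$ for $r=r_{\hat s_i}$.
> 3. Read independent standard exponentials $(E_z)_{z\in\mathcal Z_k}$ from the seed.
> 4. Play component $i$ of the profile minimizing $E_z/\pi(z)$.

**Theorem 4.2.** *In every environment of either model, Algorithm 1 achieves*
$$\mathbb E\operatorname{Reg}(\alpha,s_r)\le9\big(n^2\sigma\log^{3/2}(nN)\big)^{1/3}.$$

Theorem 3.2 extends to more agents by adding agents who affect no payoffs. Together, the two theorems give our main conclusion.

**Corollary 4.3.** *For fixed $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\delta^*(N,\varepsilon)=\tilde\Theta\big(\log^{-3/2}N\big),\qquad T^*(N,\varepsilon)=\tilde\Theta\big(\log^3N\big).$$
*The upper and lower bounds differ by factors $O((\log\log N)^{3/2})$ and $O((\log\log N)^3)$, respectively.*

**Remark 4.4 (Point predictions).** The guarantee is attainable in the ETE form of [1], where a point prediction is fed to an exact solver. In each environment, some fixed seed meets the bound. To induce a strategy $x$, agent $i$ predicts a constant-sum game against one other agent $j$. Its payoff is $1$ if $x_{a_j}=0$, and otherwise $\mathbf 1[a_i=a_j]\,x_{\min}/x_{a_j}$, where $x_{\min}$ is the least positive entry of $x$. The unique maximin strategy of this game is $x$.

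**Remark 4.5 (Welfare).** Let $w$ be the average utility, and let $w^*$ be its largest value at an exact equilibrium of $s_r$. Run Algorithm 1 with $(r_s-\sqrt\gamma\,w)/2$ in place of $r_s$. The same proof, started from the best equilibrium, gives $\mathbb E[\operatorname{Reg}+\sqrt\gamma(w^*-w)]\le O(\gamma)$. Expected regret and expected welfare loss are then both at most $O(\sqrt\gamma)$.

## 5 Conclusion

When agents predict separately, equilibrium play requires error about $\log^{-3/2}N$, or about $\log^3N$ samples. With information of this quality, an ETE rule succeeds in every game, while exact PTO can still fail. With substantially worse information, there are games in which every rule fails.

The $\log\log N$ factors and the optimal dependence on $\varepsilon$ and $n$ remain open. It would also be useful to know which structured games, beyond constant-sum games, tolerate an error independent of $N$.

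# Appendix

## Limitations

The lower bounds are worst-case, and $\varepsilon_0$ is small. They concern simultaneous play and do not cover a follower who observes the leader's commitment. For fixed $n$ and $\varepsilon$, Algorithm 1 solves a program of quasi-polynomial size $N^{O(\log N)}$.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

Let $\delta=\max_i\|\hat s_i-s_r\|_\infty$. An error of $\delta$ changes each deviation gain by at most $2\delta$, which settles the case of a shared prediction. In the constant-sum case, each predicted maximin strategy guarantees its agent's true value up to $2\delta$. The two regrets therefore sum to at most $4\delta$. With $T$ samples, the sub-Gaussian maximal inequality gives $\mathbb E\delta=O(\sqrt{\log N/T})$ for fixed $n$. ∎

### A.2 Proof of Theorem 3.2

Notation in this subsection is local. We write $|\cdot|$ for the Euclidean norm. For vectors and matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ **average** over coordinates, so $|v|=\sqrt d\,\|v\|$ on $\mathbb R^d$.

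Let $h>0$ be a sufficiently small absolute constant, and put
$$\rho=h^{3/2},\qquad\kappa=h^7,\qquad Q=[-2,2]^d.$$
Constants in $O(\cdot)$ are independent of $h$ and $d$. Those in $O_h(\cdot)$ may depend on $h$. We assume $d\ge9$.

**Step 1: The encoding.** For $\xi\in\mathbb R^d$, let $\Gamma(\xi)=\sqrt2\cos(g\cdot\xi+\vartheta)$, where $g\sim\mathcal N(0,I_d)$ and $\vartheta$ is independent and uniform on $[0,2\pi]$. Regard $\Gamma(\xi)$ as a unit vector in $L^2$. The inner product of $\Gamma(\xi)$ and $\Gamma(\xi')$ is
$$K(\xi,\xi')=e^{-|\xi-\xi'|^2/2}.$$

**Claim A.1.** *There are a multiple $m=O_h(d\log d)$ of $d$ and a continuous map $\phi:Q\to[-2,2]^m$ such that, for all $\xi,\xi'\in Q$ and all finitely supported random points $X,X'$ of $Q$,*
$$\Big|\,\|\mathbb E\phi(X)-\mathbb E\phi(X')\|-\|\mathbb E_X\Gamma(X)-\mathbb E_{X'}\Gamma(X')\|_{L^2}\Big|\le2h^2,\tag{3}$$
$$\min\{|\xi-\xi'|,4\}\le3\|\phi(\xi)-\phi(\xi')\|+6h^2,\tag{4}$$
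$$\|\mathbb E\phi(X)-\phi(\mathbb EX)\|\le\mathbb E|X-\mathbb EX|^2+2h^2.\tag{5}$$

*Proof.* Subdivide $Q$ into equal cubes of diameter at most $h^4/4$, with $\exp(O_h(d\log d))$ vertices in total. At the vertices, define the coordinates of $\phi$ from $m$ independent draws of $(g,\vartheta)$. By Hoeffding's inequality and a union bound, some draw satisfies
$$|\langle\phi(\xi),\phi(\xi')\rangle-K(\xi,\xi')|\le h^4/2$$
at all pairs of vertices. Extend $\phi$ by multilinear interpolation. Since $K$ is 1-Lipschitz in each argument, the error is at most $h^4$ on $Q\times Q$. The squares of the two norms in (3) then differ by at most $4h^4$, which proves (3).

Inequality (4) follows from (3) and $2-2e^{-t^2/2}\ge\min\{t,4\}^2/9$. The second derivative of $\Gamma$ in direction $v$ has norm $\sqrt3|v|^2$. Taylor's formula at $\mathbb EX$, together with (3), gives (5). ∎

**Step 2: The amplifier.** For $z\in[-2,2]^m$, let $D(z)=\min_{\xi\in Q}\|z-\phi(\xi)\|$, and fix a minimizer $\xi(z)$. The function $D$ is 1-Lipschitz. Let $R(\xi)=(1-h/|\xi|)_+\,\xi$, with $R(0)=0$. This is the proximal map of $h|\cdot|$, so it is also 1-Lipschitz. For $u\in Q$, define
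$$\Psi(u,z)=\begin{cases}\xi(z)+\dfrac h{\sqrt d}\,(u-\xi(z))&\text{if }D(z)\le\rho\quad\text{(advance)},\\[1mm]R(\xi(z))&\text{if }\rho<D(z)\le2\rho\quad\text{(retreat)},\\[1mm]0&\text{if }D(z)>2\rho\quad\text{(restart)}.\end{cases}$$
All values lie in $Q$. Set $F(u,z)=\phi(\Psi(u,z))$.

**Claim A.2.** *Let $(u,a)$ be a finitely supported random pair in $Q\times[-2,2]^m$. Let $z=\mathbb EF(u,a)$, fix $u^\circ\in Q$, and put $\beta=\mathbb E\|u-u^\circ\|^2+\mathbb E\|a-z\|^2$. Then*
$$\|\xi(z)-u^\circ\|^2+\|z-\phi(\xi(z))\|^2=O(h+\beta/h^6).$$

*Proof.* The left side is at most 32, so assume $\beta\le h^6$. By Markov's inequality, with probability at least $1-h^2$ both $\|u-u^\circ\|$ and $\|a-z\|$ are at most $h^2$. Condition on this event for the rest of the proof, and write $\mathbb E'$ for the conditional expectation. Put $X=\Psi(u,a)$ and $\xi=\xi(z)$. Then
$$\|z-\mathbb E'\phi(X)\|\le4h^2,\qquad|D(a)-D(z)|\le h^2.\tag{6}$$

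*(a) The point $z$ is near an encoding.* If $D(z)>3\rho$, every outcome restarts. Then (6) gives $D(z)\le4h^2$, a contradiction. So $D(z)\le3\rho$. It follows that $\|\phi(\xi(a))-\phi(\xi)\|=O(\rho)$, and (4) gives
$$|\xi(a)-\xi|=O(\rho).\tag{7}$$

*(b) Every outcome satisfies $|X-\xi|=O(h)$.* An advance moves $\xi(a)$ by at most $4h$, and a retreat moves it by at most $h$. By (7), it suffices to rule out restarts when $|\xi|>h$.

Suppose $|\xi|>h$ and some outcome restarts. By (6), every outcome has $D(a)>2\rho-2h^2>\rho$, so none advances. Let $\xi^+=\xi+\xi/|\xi|$. Both $0$ and $R(\xi)$ are at distance at least $1+h$ from $\xi^+$. By (7), every outcome has $|X-\xi^+|\ge1+h/2$. Taking inner products with the unit vector $\Gamma(\xi^+)$ gives
$$\|\Gamma(\xi)-\mathbb E'\Gamma(X)\|_{L^2}\ge e^{-1/2}-e^{-(1+h/2)^2/2}=\Omega(h).$$
By (3), (6) and (a), the left side is $O(\rho)=O(h^{3/2})$. This is a contradiction for small $h$.

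*(c) Every outcome advances.* By (b), (5) and (6), we have $\|z-\phi(\mathbb E'X)\|=O(h^2)$. Hence $D(z)=O(h^2)$, and every outcome has $D(a)\le\rho$. Inequality (4) also gives $|\mathbb E'X-\xi|=O(h^2)$.

Finally, (7) and the advance formula show that
$$\Big|X-\xi-\frac h{\sqrt d}(u^\circ-\xi)\Big|=O(\rho).$$
Averaging gives $h\|u^\circ-\xi\|=O(\rho)$, so $\|u^\circ-\xi\|^2=O(h)$. Together with $D(z)=O(h^2)$, this proves the claim. ∎

**Step 3: The game.** Let $\mathcal G\subset[-2,2]$ be a $\kappa$-net with $O(1/\kappa)$ points.

- Agent 1 chooses $l\in[m]$, $u\in\mathcal G^d$, $a,a'\in\mathcal G^m$ and $\chi\in\{\pm1\}^m$. Its *row* $i\in[d]$ is the residue of $l$ modulo $d$.
- Agent 2 chooses $j\in[m]$, $v\in\mathcal G^d$, $b\in\mathcal G^m$ and $\chi'\in\{\pm1\}^m$.

Let $\omega\in\mathbb R^{d\times d}$ have rows $\omega_i$ with $\sum_t|\omega_{it}|\le d$. With bars denoting coordinate averages, set
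$$\begin{aligned}
C_1&=\|u\|^2-2\langle u,\omega_i\rangle+(a_j-v_i)^2+(a'_j-F(v,b)_l)^2,\\
C_2&=(v_i-F(u,a)_j)^2+(b_l-a'_j)^2,\\
G&=(\chi_j-\bar\chi)-(\chi'_l-\bar\chi').
\end{aligned}$$
The state $s(\omega)$ has payoffs
$$U_1=\tfrac12+\tfrac1{10}(G-\kappa C_1),\qquad U_2=\tfrac12+\tfrac1{10}(-G-\kappa C_2).$$
These lie in $[0,1]$, since $|G|\le4$ and $|C_1|,|C_2|\le40$. The map $\omega\mapsto s(\omega)$ is affine, and
$$\|s(\omega)-s(\omega')\|_\infty\le\frac1{4d}\max_i\sum_t|\omega_{it}-\omega'_{it}|.\tag{8}$$

Given mixed strategies, define four matrices:
$$Z_{ij}=\mathbb E[F(u,a)_j\mid i],\quad A_{lj}=\mathbb E[a'_j\mid l],\quad V_{ij}=\mathbb E[v_i\mid j],\quad Y_{lj}=\mathbb E[F(v,b)_l\mid j].$$
At an index of probability zero, use a fixed default action as the conditional law. The matrices $Z,A$ depend only on agent 1's strategy, and $V,Y$ only on agent 2's.

The following quantity measures how far $Y$ is from a two-stage encoding of $\omega$:
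$$\mathcal E(Y,\omega)=\min\Big\{\operatorname*{avg}_{i,t}(\xi_{it}-\omega_{it})^2+\operatorname*{avg}_{i,j}(\zeta_{ji}-\phi_j(\xi_i))^2+\operatorname*{avg}_{l,j}(Y_{lj}-\phi_l(\zeta_j))^2\Big\}.$$
The minimum is over $\xi_1,\dots,\xi_d,\zeta_1,\dots,\zeta_m\in Q$. The function $\sqrt{\mathcal E}$ is 1-Lipschitz in $Y$.

**Claim A.3.** *For $\omega\in[-\frac12,\frac12]^{d\times d}$ and every profile $\alpha$,*
$$\|A-Y\|^2+\mathcal E(Y,\omega)=O\big(h+\operatorname{Reg}(\alpha,s(\omega))/h^{14}\big).$$

*Proof.* The left side is $O(1)$, so assume the regret is at most $h^{14}=\kappa^2$.

Let $p$ and $q$ be the laws of $l$ and $j$. Agent 1 can make $l$ uniform and choose $\chi_j$ as the sign of $q_j-1/m$. This deviation shows that
$$\sum_j|q_j-1/m|-\mathbb EG\le O(\kappa).$$
The corresponding deviation of agent 2 gives $\sum_l|p_l-1/m|+\mathbb EG\le O(\kappa)$. Adding these inequalities shows that $l$, $j$ and hence $i$ are within $O(\kappa)$ of uniform in total variation.

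Next, agent 1 can keep $(l,\chi)$ and replace $u,a,a'$ by roundings of $\omega_i,V_{i\cdot},Y_{l\cdot}$. Agent 2 can keep $(j,\chi')$ and replace $v,b$ by roundings of $Z_{\cdot j},A_{\cdot j}$. Neither deviation changes $G$. Since the agents' actions are independent, each squared loss splits into a squared distance from the conditional mean and a variance that the deviation leaves unchanged. Rounding costs $O(\kappa^2)$. Therefore
$$\mathbb E\big[\|u-\omega_i\|^2+(a_j-V_{ij})^2+(a'_j-Y_{lj})^2\big]=O(\kappa),$$
$$\mathbb E\big[(v_i-Z_{ij})^2+(b_l-A_{lj})^2\big]=O(\kappa).$$

By Jensen's inequality, $\mathbb E(V_{ij}-Z_{ij})^2$ and $\mathbb E(A_{lj}-Y_{lj})^2$ are $O(\kappa)$. By the triangle inequality, so are $\mathbb E(a_j-Z_{ij})^2$ and $\mathbb E(b_l-Y_{lj})^2$. Each of these expectations averages bounded conditional expectations over the indices. Replacing the index weights by uniform weights costs $O(\kappa)$. Thus $\|A-Y\|^2=O(\kappa)$, and
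$$\operatorname*{avg}_i\mathbb E\big[\|u-\omega_i\|^2+\|a-Z_{i\cdot}\|^2\mid i\big]=O(\kappa),$$
$$\operatorname*{avg}_j\mathbb E\big[\|v-Z_{\cdot j}\|^2+\|b-Y_{\cdot j}\|^2\mid j\big]=O(\kappa).$$

Apply Claim A.2 to $(u,a)$ given $i$, with $u^\circ=\omega_i$. Apply it also to $(v,b)$ given $j$, with $u^\circ=Z_{\cdot j}$. Put $\xi_i=\xi(Z_{i\cdot})$ and $\zeta_j=\xi(Y_{\cdot j})$. Since $\kappa/h^6=h$, each of the differences
$$\xi_{it}-\omega_{it},\qquad Z_{ij}-\phi_j(\xi_i),\qquad\zeta_{ji}-Z_{ij},\qquad Y_{lj}-\phi_l(\zeta_j)$$
has mean square $O(h)$ over uniform indices. Hence $\mathcal E(Y,\omega)=O(h)$. ∎

**Step 4: Every encoding is sensitive to one entry.** From now on, $\omega$ has i.i.d. entries in $[-\frac12,\frac12]$ with variance at least $1/12$. Obtain $\tilde\omega$ by resampling one uniformly chosen entry.

**Claim A.4.** *If a matrix-valued function $W$ satisfies $\mathbb E\,\mathcal E(W(\omega),\omega)\le\theta$, then*
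$$6^{-1/2}\le9\big(\mathbb E\|W(\omega)-W(\tilde\omega)\|^2\big)^{1/2}+26\sqrt\theta+24h^2.$$

*Proof.* Choose minimizers $\xi_i(\omega),\zeta_j(\omega)$ for $\mathcal E(W(\omega),\omega)$. Continuity and compactness allow a measurable choice. Let $(i,t)$ be the resampled position, and let $j,l$ be independent uniform indices. For a scalar quantity $f$, write $[f]$ for the root mean square of $f(\omega)-f(\tilde\omega)$ over all this randomness.

Each of $\omega$ and $\tilde\omega$, taken alone, has the original law and is independent of $(i,t,j,l)$. Each error term in $\mathcal E$, evaluated at these indices and at either matrix, therefore has root mean square at most $\sqrt\theta$. Also, any one coordinate of $\xi-\xi'$ has absolute value at most $\min\{|\xi-\xi'|,4\}$. Alternating the triangle inequality with (4) gives
$$\begin{aligned}
6^{-1/2}\le[\omega_{it}]&\le[\xi_{it}]+2\sqrt\theta,\\
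[\xi_{it}]&\le3[\phi_j(\xi_i)]+6h^2,\\
[\phi_j(\xi_i)]&\le[\zeta_{ji}]+2\sqrt\theta,\\
[\zeta_{ji}]&\le3[\phi_l(\zeta_j)]+6h^2,\\
[\phi_l(\zeta_j)]&\le[W_{lj}]+2\sqrt\theta.
\end{aligned}$$
Substituting each line into the previous one proves the claim. ∎

**Step 5: The two environments.** In both, $s_r=s(\omega)$.

*Accuracy model.* Let the entries of $\omega$ be uniform on $M=\lfloor\sqrt d\rfloor$ equally spaced points from $-\frac12$ to $\frac12$. Their variance is at least $1/12$. Consider the walk on these points that moves to each neighbor with probability $1/4$ and otherwise stays. Independently in each row, apply one step of this walk to a uniformly chosen entry. Call the result $\omega'$, and set $\hat s_1=s(\omega)$ and $\hat s_2=s(\omega')$. By (8), the error is at most $1/(4d(M-1))\le d^{-3/2}$.

*Data model.* Let $\omega$ be uniform on $[-\frac12,\frac12]^{d\times d}$. One draw is $s(X)$, where $X$ has independent rows. Row $i$ has a single nonzero entry $dy_i$ at a uniform position $t_i$, with
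$$\Pr(y_i=\pm1\mid t_i)=(1\pm\omega_{it_i})/2.$$
Since $\mathbb E[X\mid\omega]=\omega$ and $s$ is affine, the mean state is $s(\omega)$.

**Claim A.5.** *Take either environment, with $T\le d^3$ in the data model. Let $Y$ be a matrix-valued function of agent 2's information, and let $W(\omega)=\mathbb E[Y\mid\omega]$. Then*
$$\mathbb E\|W(\omega)-W(\tilde\omega)\|^2\le4\,\mathbb E\|Y-W(\omega)\|^2.$$

*Proof for the accuracy model.* The walk is symmetric, with eigenvalues $\cos^2(\pi r/(2M))$ for $0\le r<M$. Its nontrivial eigenvalues lie in $[0,1-1/d]$. Expand $Y$, as a function of $\omega'$, in the orthonormal product eigenbasis.

Consider a basis function with $k$ nonconstant factors, $k_i$ of them in row $i$. It is an eigenfunction of the transition $\omega\to\omega'$, with eigenvalue
$$0\le\mu\le\prod_i(1-k_i/d^2)\le e^{-k/d^2}.$$
Since $k\le d^2$, we have $1-\mu^2\ge k/(2d^2)$. If its coefficient in $Y$ is $B$, its coefficient in $W$ is $\mu B$. It contributes $2(k/d^2)\mu^2\|B\|^2$ to the left side of the claim, and $(1-\mu^2)\|B\|^2$ to $\mathbb E\|Y-W\|^2$. Summing over the basis proves the inequality.

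*Proof for the data model.* For one draw, the derivative of the log-likelihood in $\omega_{it}$ is
$$\frac{y_i\mathbf 1[t_i=t]}{1+y_i\omega_{it}}.$$
Given $\omega$, these scores have mean zero and variance $1/(d(1-\omega_{it}^2))\le4/(3d)$. They are orthogonal, because scores in the same row have disjoint supports and different rows are independent. The scores $S_{it}$ of the full sample are therefore orthogonal, with variances at most $4T/(3d)$.

The function $W$ is a polynomial, and $\partial_{it}W=\mathbb E[(Y-W)S_{it}\mid\omega]$. Bessel's inequality gives
$$\sum_{i,t}\|\partial_{it}W\|^2\le\frac{4T}{3d}\,\mathbb E\big[\|Y-W\|^2\mid\omega\big].$$
On an interval of length one, $\|f(x)-f(x')\|^2\le\int\|f'\|^2$. Hence
$$\mathbb E\|W(\omega)-W(\tilde\omega)\|^2\le\frac1{d^2}\sum_{i,t}\mathbb E\|\partial_{it}W\|^2\le\frac{4T}{3d^3}\,\mathbb E\|Y-W\|^2.$$
Since $T\le d^3$, the claim follows. ∎

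**Step 6: Conclusion.** Suppose some policies have expected regret at most $h^{15}$ in one of the two environments. Agent 1's information can be generated from $\omega$ and independent randomness. Fix that randomness and the seed so that expected regret remains at most $h^{15}$. Now $A$ is a function of $\omega$, and $Y$ is a function of agent 2's information. Claim A.3 gives
$$\mathbb E\|A-Y\|^2+\mathbb E\,\mathcal E(Y,\omega)=O(h).$$
Let $W=\mathbb E[Y\mid\omega]$. Conditional expectation minimizes squared error, so
$$\mathbb E\|Y-W\|^2\le\mathbb E\|Y-A\|^2=O(h).$$
Because $\sqrt{\mathcal E}$ is 1-Lipschitz, we also have $\mathbb E\,\mathcal E(W,\omega)=O(h)$. Claims A.4 and A.5 now give $6^{-1/2}=O(\sqrt h)$, which is false for a sufficiently small absolute $h$. Fix such an $h$ and take $\varepsilon_0=h^{15}$.

Each agent has at most $m2^m|\mathcal G|^{d+2m}=\exp(O_h(d\log d))$ actions. This is at most $N$ when $d=\lfloor c\log N/\log\log N\rfloor$ and $c$ is small. Duplicating actions brings the count to exactly $N$ without affecting regret. ∎

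### A.3 Proof of Theorem 4.1

**Step 1: The saddle point.** The function $\Phi_r+\tau H(\pi)$ is convex in $\pi$, because $\nu_{\pi,q}$ is linear in $\pi$. Since $a$ and $b$ are independent given $z$,
$$2H(b\mid z)-H(b,a)=H(b\mid z)-I(b;z\mid a)-H(a).$$
Mutual information is convex in the channel $q$. Thus $\Phi_r-\lambda H(b\mid z)$ is concave in $q$. In particular, $\Phi_r$ is continuous and convex–concave on compact convex sets, and it has a saddle point $(\pi,q)$.

The distribution $\pi$ has full support. Otherwise, mixing in the uniform distribution with weight $t$ would decrease $-\tau H(\pi)$ by order $t\log(1/t)$, while increasing the convex remainder by at most $O(t)$. The same argument then shows that each $q_z$ has full support. After discarding elements of $\mathcal A$ outside every support in $\mathcal Z$, the law $\nu=\nu_{\pi,q}$ has full support too. So $\Phi_r$ is differentiable at $(\pi,q)$, and its derivatives along the simplices vanish.

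**Step 2: Quality.** Let $q^*$ assign to each $z$ a maximizer in $g_r(z)$, and let $\pi^*$ be a point mass at a minimizer of $g_r$. The saddle inequalities give
$$\mathbb E_\pi g_r-\lambda\log(|\mathcal A||\mathcal B|)-\tau\log|\mathcal Z|\le\Phi_r(\pi,q^*)\le\Phi_r(\pi^*,q)\le\min_zg_r(z)+2\lambda\log|\mathcal B|.$$
This proves (1).

**Step 3: Stability.** Let $(\pi',q')$ be a saddle point for $r+\eta$. Write $\nu_1=\nu_{\pi',q}$ and $\nu_2=\nu_{\pi,q'}$. The Bregman divergence of negative entropy is KL divergence. The vanishing derivatives therefore give
$$\Phi_r(\pi',q)-\Phi_r(\pi,q)=\tau\,\mathrm{KL}(\pi'\|\pi)+\lambda\,\mathrm{KL}(\nu_1\|\nu),$$
$$\Phi_r(\pi,q)-\Phi_r(\pi,q')=2\lambda\sum_z\pi(z)\mathrm{KL}(q'_z\|q_z)-\lambda\,\mathrm{KL}(\nu_2\|\nu)\ge\lambda\,\mathrm{KL}(\nu_2\|\nu).$$
The last step is the data processing inequality.

The saddle inequality $\Phi_{r+\eta}(\pi',q)\le\Phi_{r+\eta}(\pi,q')$ bounds the sum of the two left sides by $\mathbb E_{\nu_2}\eta-\mathbb E_{\nu_1}\eta$. Therefore
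$$\tau\,\mathrm{KL}(\pi'\|\pi)\le\big[\mathbb E_{\nu_2}\eta-\lambda\,\mathrm{KL}(\nu_2\|\nu)\big]+\big[-\mathbb E_{\nu_1}\eta-\lambda\,\mathrm{KL}(\nu_1\|\nu)\big].$$
By the Gibbs variational principle, the brackets are at most $\lambda\log\mathbb E_\nu e^{\eta/\lambda}$ and $\lambda\log\mathbb E_\nu e^{-\eta/\lambda}$. This is the first inequality in (2). Hoeffding's lemma gives the second, since the two linear terms cancel. In particular, $\pi_r$ is unique and continuous in $r$. ∎

### A.4 Proof of Theorem 4.2

We must show that expected regret is at most $9\gamma$, so assume $\gamma<1$. Condition on $s_r$, and also on $P$ in the data model. Let $r$ be the table of deviation gains at $s_r$.

**Step 1: A good candidate exists.** This is the sampling argument of [6, 7]. Draw $k$ independent pure profiles from an exact equilibrium, and let $z\in\mathcal Z_k$ be the product of their empirical marginals.

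Permuting each agent's $k$ actions separately gives another list of $k$ profiles with the same law. The distribution $z$ is the average of the empirical distributions of all these lists. The entries of $r$ lie in $[-1,1]$, and each deviation has nonpositive mean at equilibrium. Convexity of $g_r$ and the sub-Gaussian maximal inequality give
$$\mathbb Eg_r(z)\le\sqrt{2L/k}\le\gamma.$$
We have $\log(|\mathcal A||\mathcal B|)\le2nL$ and $\log|\mathcal Z_k|\le nkL$. By (1), a draw from $\pi_r$ has expected regret at most $3\gamma$.

**Step 2: Each agent's distribution is near $\pi_r$.** Let $\eta=r_{\hat s_i}-r$. In the accuracy model, $\|\eta\|_\infty\le\sigma$. In the data model, each entry of $\eta$ is a centered average of $T$ independent variables in $[-1,1]$, so
$$\mathbb Ee^{\pm\eta(b,a)/\lambda}\le e^{\sigma^2/(2\lambda^2)}.$$
The law $\nu_r$ does not depend on the sample. In both models, (2) and Jensen's inequality therefore give
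$$\mathbb E\,\mathrm{KL}(\pi_{r+\eta}\|\pi_r)\le\frac{\sigma^2}{\lambda\tau}\le\frac{18n^2L^3\sigma^2}{\gamma^4}=\frac{18\gamma^2}{n^2},$$
where we used $k\le3L/\gamma^2$. By Pinsker's inequality, the expected total variation distance is at most $3\gamma/n$.

**Step 3: The agents draw the same profile.** We use the exponential-clock coupling [10]. Let $\pi,\pi'$ be at total variation distance $t$, with pointwise minimum $\pi^-$ and maximum $\pi^+$. Both select $z$ whenever
$$E_z/\pi^-(z)<E_{z'}/\pi^+(z')\quad\text{for all }z'\ne z.$$
This event has probability at least $\pi^-(z)/(1+t)$. Summing over $z$, the selections agree with probability at least $(1-t)/(1+t)\ge1-2t$.

Let $z^\circ$ be the profile that the seed selects from $\pi_r$. By Step 2 and a union bound, all $n$ agents select $z^\circ$ except with probability at most $6\gamma$. Regret is always at most 1, so
$$\mathbb E\operatorname{Reg}(\alpha,s_r)\le\mathbb E\operatorname{Reg}(z^\circ,s_r)+6\gamma\le9\gamma.\qquad∎$$
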